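\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rot}{Rot}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cc}{\mathfrak c_n}
\newcommand{\be}{\mathbf e}

\title{\bf Sparsity and the power of eigenvalue tests for cross-sectional
independence in large Gaussian panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

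\begin{abstract}
\noindent Traces of high powers of the residual correlation matrix have been
proposed for detecting sparse cross-sectional dependence. We ask whether any
function of the eigenvalues of that matrix can tell sparse dependence from dense
dependence. We consider Gaussian panels with regressors common to all units and
$n/T\to c$. The error correlation matrix is at bounded Frobenius distance from
the identity, and its smallest eigenvalue exceeds $\max(0,1-\sqrt c)$ by a fixed
margin. Two such matrices with the same eigenvalues always produce mutually
contiguous sample spectra. If the largest population eigenvalue has a limit below
$1+\sqrt c$, the two laws merge in total variation. Otherwise the population
eigenvectors act only through the covariance of one Gaussian matrix of fixed
size. We deduce the power envelope of all eigenvalue tests, which depends on the
population eigenvalues alone. For example, when $n=2T$, no eigenvalue test of
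level 5\% detects a single pair with a fixed correlation $\varrho\in(0,1)$ with
limiting probability above 13.4\%.
\end{abstract}

\noindent{\it Keywords:} Cross-sectional dependence, Large panels, Sample
correlation matrix, Sparse alternatives, Contiguity, Power envelope

\section{Introduction}
Dependence between the errors of different units in a panel may be spread thinly
over all pairs, or it may be concentrated on a few. The Lagrange multiplier test
of Breusch and Pagan (1980) adds up squared residual correlations and suits the
first case. Tests based on the largest correlation suit the second; see Feng,
Jiang, Liu and Xiong (2022).

Li and Yao (2021) and Huang, Li and Yao (2023) proposed to move between the two by
replacing $\tr\hat R^2$ with $\tr\hat R^4$, where $\hat R$ is the residual
correlation matrix. The latter paper suggests that $\tr\hat R^m$ behaves more like
the largest correlation as $m$ grows, and it leaves the best $m$ as an open
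problem. The traces of all powers carry the same information as the eigenvalues.
So there is a prior question: \emph{can the eigenvalues of $\hat R$ see sparsity
at all?}

For a Gaussian sample \emph{covariance} matrix the answer is no, by rotation
invariance. Its spectrum has an explicit density, from which Onatski, Moreira and
Hallin (2013, 2014) derived power envelopes against finitely many spikes; see also
Dobriban (2017) and Johnstone and Onatski (2020). Neither tool is available for a
\emph{correlation} matrix, since dividing by sample standard deviations singles
out the coordinate axes. The effect is real: Morales-Jimenez, Johnstone, McKay and
Yang (2021) found that the variance of an outlying eigenvalue depends on the
population eigenvector. Central limit theorems for linear spectral statistics of
correlation matrices are given by Gao, Han, Pan and Yang (2017) and Yin, Zheng and
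Zou (2023). Such results describe particular statistics and do not bound what the
remaining features of the spectrum reveal. Hansen, Ploberger and Tong (2026) study
the local optimality of Frobenius tests against dense covariance alternatives.

This paper makes two contributions, both for Gaussian panels with common
regressors and for the alternatives described in the abstract. First, we
approximate the law of the whole spectrum of $\hat R$ in total variation under the
alternative, with no restriction on the population eigenvectors. Below the phase
transition of Baik, Ben Arous and P\'ech\'e (2005), the spectrum carries no
information about these eigenvectors. When the eigenvalues that reach the
transition are strictly above it and well separated, the covariance matrix of the
outliers is all that the eigenvectors change. In no case can the spectrum
distinguish consistently between two matrices with the same eigenvalues. Second,
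we obtain the power envelope of all eigenvalue tests and locate the trace tests
under it. To our knowledge, neither result was known for a sample correlation
matrix.

Section 2 describes the model and the existing tests. Section 3 states the
results, Section 4 works out three examples, and Section 5 concludes. All proofs
are in the Appendix.

\textbf{Notations.} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and
Frobenius norms, and $\diag(A)$ for the diagonal part of $A$. A prime denotes
transposition without conjugation. For a complex measure, $\|\mu\|$ is the total
variation norm. The standard normal distribution function is $\Phi$, and
$z_\alpha=\Phi^{-1}(1-\alpha)$.

\section{Existing tests based on the spectrum of the residual correlation matrix}
Consider the model
\[
y_{it}=x_t'\beta_i+v_{it},\qquad i=1,\dots,n;\ t=1,\dots,T,
\]
where $x_t\in\mathbb R^k$ may contain an intercept, trends and observed factors.
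Let $\Sigma=I+H$ be the correlation matrix of $v_t=(v_{1t},\dots,v_{nt})'$. The
null hypothesis is $H=0$. Let $\hat R$ be the correlation matrix of the
unit-by-unit least squares residuals, and put $N=T-k$, $\nu=N/2$ and $c_N=n/N$. An
\emph{eigenvalue test} is any test, possibly randomized, that uses the data only
through the eigenvalues of $\hat R$. Their joint law is denoted by $P_\Sigma$.

Define the polynomial $g_j$ by $g_j(1+c_N+2\sqrt{c_N}\cos t)=2\cos jt$, and let
$F_{c_N}$ be the Marchenko--Pastur law. For a symmetric $n\times n$ matrix $S$ put
\[
Z_j(S)=\frac1{\sqrt{2j}}\Big\{\tr g_j(S)-n\!\int g_j\,dF_{c_N}-1(j\text{ even})\Big\},
\qquad W_j=Z_j(\hat R)+1(j=2).
\]
Then
\[
W_2=\frac{\tr\hat R^2-n-n(n-1)/N}{2c_N}.
\]
This is the statistic of Schott (2005). With an intercept only, it is
asymptotically the $RLM$ statistic of Huang, Li and Yao (2023). Since
$\tr\hat R=n$, every $\tr\hat R^m$ is an affine function of $W_2,\dots,W_m$. We
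write $RLM_{PE}$ for the test that rejects for large $\tr\hat R^4$. The entrywise
sums $\sum_{i\ne j}|\hat\rho_{ij}|^m$ with $m>2$ are not functions of the
eigenvalues, and our bounds do not apply to them.

\section{The spectrum under the alternative}
\subsection{Two panels with the same population eigenvalues}
Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H=H_n$.

\begin{assumption}
$k$ is fixed, and $n,T\to\infty$ with $n/T\to c\in(0,\infty)$.
\end{assumption}
\begin{assumption}
The matrix $(x_1,\dots,x_T)$ is nonrandom with rank $k$. The $v_t$ are i.i.d.\
centred Gaussian vectors with positive variances.
\end{assumption}
\begin{assumption}
(i) $\sup_n\|H\|_F<\infty$. (ii) $\liminf_n h_n>-\min(1,\sqrt c)$. (iii) The
limits $b_a=\lim_n h_a$ and $\lim_n\tr H^j$ exist for all fixed $a,j$, and so does
the limit in \eqref{eq:N} below.
\end{assumption}

Assumption 3(i) leaves out alternatives against which $W_2$ is already consistent
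(Leung and Shao, 2019). Part (ii) rules out outliers below the bulk. For $c\ge1$
it only keeps $\Sigma$ away from singularity. Part (iii) can always be arranged by
passing to a subsequence.

Call the eigenvalue $1+h_a$ \emph{strong} if $b_a\ge\sqrt c$, and let $r\ge0$ be
the number of strong eigenvalues. Let the $n\times r$ matrix $E$ hold
corresponding orthonormal eigenvectors, and put $B=E'\Sigma E$. By Lemma 1, the
$r\times r$ matrix $\omega_n=\sqrt\nu\,E'(\hat R-\Sigma)E$ converges in law to a
centred Gaussian symmetric matrix $\omega$. Its law $\cN_\Sigma$ is determined by
\begin{equation}\label{eq:N}
\operatorname{Var}(\tr Q\omega)=\lim_n\tr\{(K_Q\Sigma)^2\},\qquad
K_Q=EQE'-\diag(EQBE'),
\end{equation}
for symmetric $Q$. This is the classical fixed-dimension expression (Girshick,
1939).

\begin{theorem}
Let Assumptions 1 and 2 hold. Let $\Sigma$ and $\tilde\Sigma$ satisfy
Assumption 3 and have the same eigenvalues for every $n$.
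\begin{enumerate}
\item[(a)] $P_\Sigma$ and $P_{\tilde\Sigma}$ are mutually contiguous.
\item[(b)] $\limsup\|P_\Sigma-P_{\tilde\Sigma}\|\le\|\cN_\Sigma-\cN_{\tilde\Sigma}\|$.
In particular, $\|P_\Sigma-P_{\tilde\Sigma}\|\to0$ if $b_1<\sqrt c$.
\item[(c)] If $b_1>\dots>b_r>\sqrt c$, then $\|P_\Sigma-P_{\tilde\Sigma}\|\to0$ if
and only if $(\omega_{11},\dots,\omega_{rr})$ has the same covariance matrix under
$\cN_\Sigma$ and $\cN_{\tilde\Sigma}$.
\end{enumerate}
\end{theorem}

The proof has two stages. In the first, Fourier inversion in the $n$ sample
variances writes the law of the spectrum as a mixture of Wishart laws with
\emph{complex} covariance matrices. Each of these depends only on the eigenvalues
of its covariance matrix. In the second, we show that the mixture concentrates on
complex matrices whose non-strong eigenvalues all produce the same limit. The
outcome is Proposition 1, which describes the spectrum as that of a tilted
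Wishart matrix plus an independent Gaussian matrix of rank $r$ in a random
position. Laplace approximation of high-dimensional Fourier integrals is familiar
from volume computations (Barvinok and Hartigan, 2010). Second moments have been
used to prove contiguity of spectra by Perry, Wein, Bandeira and Moitra (2016).

\begin{remark}
The ``only if'' part of (c) is the effect found by Morales-Jimenez et al.\ (2021).
The new content is that there is no other effect. If the entries of $E$ tend to
zero uniformly, then \eqref{eq:N} reduces to $\lim\tr\{(QB)^2\}$. So all such
matrices with given eigenvalues have asymptotically the same spectral law.
\end{remark}

\subsection{The power envelope}
Put $\theta_j=\lim_n\tr H^j/\sqrt{2jc^j}$ and
$\|\theta\|^2=\sum_{j\ge2}\theta_j^2\in[0,\infty]$. Let $\xi_1,\xi_2,\dots$ be
independent standard normal variables.

\begin{theorem}
Let Assumptions 1--3 hold.
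\begin{enumerate}
\item[(a)] Under $P_\Sigma$, $(W_j)_{j\ge2}$ converges in law to
$(\xi_j+\theta_j)_{j\ge2}$.
\item[(b)] If $b_1<\sqrt c$, then under $P_I$, jointly with the $W_j$,
\[
\log\frac{dP_\Sigma}{dP_I}\ \stackrel{d}{\longrightarrow}\
\sum_{j\ge2}\Big(\theta_j\xi_j-\frac{\theta_j^2}2\Big),\qquad
\|\theta\|^2=-\frac12\lim_n\sum_{a,a'}\log\Big(1-\frac{h_ah_{a'}}c\Big).
\]
If $b_1\ge\sqrt c$, then $\|\theta\|=\infty$.
\item[(c)] The largest limiting power of an eigenvalue test of asymptotic level
$\alpha$ is $\Phi(\|\theta\|-z_\alpha)$. If $\theta\ne0$, it is attained by
rejecting for large $\sum_{j=2}^{l}\theta_jW_j$, with $l\to\infty$ sufficiently
slowly.
\end{enumerate}
\end{theorem}

Part (a) is a central limit theorem of the kind cited in Section 1 and is included
for completeness. Parts (b) and (c) show that nothing else in the spectrum helps.

\subsubsection{Relationship with the $RLM$ and $RLM_{PE}$ tests}
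Let $d_{mj}=\sum_l\binom ml\binom m{l+j}c^{l+j/2}$.

\begin{corollary}
Under Assumptions 1--3, for fixed $m\ge2$, the test of asymptotic level $\alpha$
that rejects for large $\tr\hat R^m$ has limiting power
$\Phi(\mathrm{eff}_m-z_\alpha)$, where
\[
\mathrm{eff}_m=\sum_{j=2}^m\sqrt{2j}\,d_{mj}\theta_j\Big/
\Big(\sum_{j=2}^m2j\,d_{mj}^2\Big)^{1/2}.
\]
Suppose that $\theta_2>0$. If $b_1<\sqrt c$, then $\mathrm{eff}_m\to0$ as
$m\to\infty$, so the best $m$ is finite. If $\|H\|\to0$, then $m=2$ attains the
envelope and every $m>2$ falls strictly below it.
\end{corollary}

The last case includes very sparse alternatives, such as $s$ disjoint pairs with
correlation $s^{-1/2}$, where $s\to\infty$ arbitrarily slowly.

\section{Examples}
The following values are exact limits, not simulation results.

\textbf{One correlated pair.} Let two units have correlation
$0<\varrho<\min(1,\sqrt c)$, and let all other correlations vanish. Then
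$\|\theta\|^2=-\log(1-\varrho^4/c^2)$. For $c=2$ and $\alpha=0.05$ the envelope is
below $\Phi(\sqrt{\log(4/3)}-z_\alpha)<0.134$ for every $\varrho<1$. By contrast,
the largest sample correlation detects the pair with probability tending to one.
For $c=1$,
\[
\mathrm{eff}_4=\varrho^2(56+2\varrho^2)/\sqrt{3528}<\varrho^2=\mathrm{eff}_2 .
\]
Here $RLM_{PE}$ is less powerful than $RLM$ against the sparsest alternative.

\textbf{A dense factor.} Let $H=\ell\ell'-\diag(\ell\ell')$ with
$\max_i|\ell_i|\to0$ and $\ell'\ell\to h$. For $c=1$,
\[
\mathrm{eff}_2=h^2/2,\qquad \mathrm{eff}_4=(28h^2+8h^3+h^4)/\sqrt{3528}.
\]
So $RLM_{PE}$ is the more powerful test for all $h\ge0.21$. Its advantage comes
from a large population eigenvalue.

\textbf{A block and its dense copy.} Let a fixed number $s$ of units have common
correlation $0<\varrho<\min(1,\sqrt c)$, and let $H_s$ be the nonzero block of
$H$. Let $\tilde H=\Psi H_s\Psi'$, where the columns of $\Psi$ are normalized
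indicators of $s$ disjoint groups of size $\lfloor n/s\rfloor$. Then $\tilde H$
has zero diagonal, entries of order $1/n$, and the same eigenvalues as $H$. If
$(s-1)\varrho<\sqrt c$, the two spectral laws merge. If $(s-1)\varrho>\sqrt c$,
the variances of $\omega_{11}$ are in the ratio $(1-1/s)(1-\varrho)^2$. The laws
then stay apart but remain contiguous.

\section{Conclusion}
In the Gaussian panels considered here, the spectrum of the residual correlation
matrix depends on the population eigenvectors only through the fluctuations of
finitely many strong eigenvalues. Raising $\hat R$ to a higher power changes the
weight given to large eigenvalues and makes no use of sparsity. Tests aimed at
sparse dependence need the entries of $\hat R$.

We have not treated non-Gaussian errors, unit-specific regressors, outliers below
the bulk, or pairs of matrices with unbounded $\|H\|_F$.

\appendix
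\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $n$ is large and $C,\gamma$ are positive constants that do not depend
on $n$. The residuals are projections of the errors on a common $N$-dimensional
subspace. We may therefore take $\hat R=R=D^{-1/2}SD^{-1/2}$, where $S=VV'/N$,
$D=\diag(S)$, and $V$ has $N$ independent $N(0,\Sigma)$ columns. Expectation under
this law is $\E_\Sigma$, and $\E_O$ is the Haar average over orthogonal matrices.
Put
\[
\tau=\tr S/n,\qquad M=\tau R,\qquad D_0=D/\tau .
\]
We identify a law of the spectrum with the rotation invariant law of an
$N\times N$ matrix having the same nonzero eigenvalues. In this sense $\cL(M)$ is
the spectral law of $M$, and $*$ is convolution. If $Y$ is $r\times r$ with law
$\cV$, then $\Rot\cV$ is the law of $UYU'$, where $U$ is an independent uniform
$N\times r$ orthonormal frame.

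\medskip\noindent\textbf{Complex Wishart measures.}
Let $\Omega=X+iX_1$ be a complex symmetric $p\times p$ matrix with $X$ positive
definite. The measure $\det(\Omega/2\pi)^\nu\exp(-\frac12\tr V'\Omega V)\,dV$ on
real $p\times N$ matrices has mass one. Let $\cW[\Omega]$ and $\mu[\Omega]$ be its
images under $V\mapsto VV'/N$ and $V\mapsto V'V/N$. We use three facts.
\begin{enumerate}
\item[(W1)] Both images have norm at most
$(|\det\Omega|/\det X)^\nu\le\exp(\frac\nu2\|X^{-1/2}X_1X^{-1/2}\|_F^2)$.
\item[(W2)] $\mu[\Omega]$ depends only on the eigenvalues of $\Omega$. Indeed, its
density with respect to $\mu[I_p]$ is
$\det\Omega^\nu\,\E_O\exp\{-\nu\tr(\Omega-I)OSO'\}$. Each Taylor term of the
average is a polynomial in the $\tr\Omega^j$ for real, and hence for complex,
symmetric $\Omega$. Also $\mu[\Omega_1\oplus\Omega_2]=\mu[\Omega_1]*\mu[\Omega_2]$,
and $\mu[\Omega]=\Rot\cW[\Omega]$ for $p\le N$.
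\item[(W3)] Let $p=r$ be fixed and write $Y=B+\omega/\sqrt\nu$. Uniformly over
bounded complex symmetric $Q$, the density of $\cW[B^{-1}+Q/\sqrt\nu]$ with
respect to $\cW[B^{-1}]$ is
$\exp\{-\tr Q\omega-\frac12\tr(QB)^2+o(1)\}$. By the local limit theorem for
$\cW[B^{-1}]$ and bounded exponential moments, the law of $\omega$ converges in
norm, uniformly in such $Q$. The limit is absolutely continuous and depends
continuously on $Q$.
\end{enumerate}
For $h\in\mathbb C^p$, let $L_h$ be the density of
$\mu[\diag(1+h_a)^{-1}]$ with respect to $\mu[I_p]$, and let
$s_j(h)=\sum_ah_a^j$.

For $p=n+O(1)$ define $Z=(Z_j)_{j\ge1}$ as in Section 2, with $p$ in place of $n$.
We use the theorem of Bai and Silverstein (2004) in the following form. Let $f$ be
analytic near $[0,(1+\sqrt c)^2]$, with expansion $f_0+\sum f_jg_j$ on the bulk.
Under $\mu[I_p]$, jointly in $f$,
\[
\tr f(S)-p\!\int f\,dF_{p/N}\ \stackrel{d}{\longrightarrow}\
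\sum_jf_j\{\sqrt{2j}\,\xi_j+1(j\text{ even})\}.
\]
In particular $Z\to\xi$. For complex $\vartheta\in\ell^2$ put
$\cE(\vartheta)=\exp\sum_j(\vartheta_j\xi_j-\vartheta_j^2/2)$. Write
$L_n\simeq\cE$ if $L_n$ is uniformly integrable under $\mu[I_p]$ and
$(L_n,Z)\to(\cE,\xi)$ in law. Equivalently, for every $\epsilon>0$ there is a
bounded continuous function $\varphi$ of finitely many coordinates with
$\E|\cE-\varphi(\xi)|<\epsilon$ and $\limsup\E|L_n-\varphi(Z)|<\epsilon$. Two
sequences with the same limit are therefore asymptotically equal in $L^1$.

Both theorems will follow from the next result. Let $\be_j$ be the unit vectors of
$\ell^2$, and let $\theta^w_j=\lim\sum_{a>r}h_a^j/\sqrt{2jc^j}$ for $j\ge1$.

\begin{proposition}
Let Assumptions 1--3 hold. Let $\Lambda_n$ be a probability measure whose density
with respect to $\mu[I_{n-r}]$ is $\simeq\cE(\theta^w-\be_2)$. Let $\cN_n$ be the
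law of $B+\omega/\sqrt\nu$ with $\omega\sim\cN_\Sigma$. Then $\cN_\Sigma$ is
nondegenerate and $\|\cL(M)-\Lambda_n*\Rot\cN_n\|\to0$.
\end{proposition}

\begin{lemma}
The pair $(n(\tau-1),\omega_n)$ converges in law to $N(0,2c)\otimes\cN_\Sigma$,
and $\E_\Sigma\tau^{2(1-n)}\le C$.
\end{lemma}
\begin{proof}
Put $\Delta=D-I$. We have $\|\Delta\|=o_p(1)$, $\|S\|=O_p(1)$ and
$\|\Delta^lE\|_F=O_p(n^{-l/2})$ for $l=1,2$. Hence
$E'RE=E'SE-\frac12E'(\Delta S+S\Delta)E+O_p(n^{-1})$.

For columns $e,\tilde e$ of $E$, we have
$e'\Delta(S-\Sigma)\tilde e=N^{-2}\sum_{s,t}\sum_ie_i(v_{is}^2-1)y_{it}$, where
$y_t=(v_tv_t'-\Sigma)\tilde e$. The terms with $s\ne t$ are centred, have bounded
variance, and are uncorrelated for different sets $\{s,t\}$. Those with $s=t$ are
independent, with mean $O(1)$ and variance $O(n)$. The whole expression is thus
$O_p(n^{-1})$, and $\tr Q\omega_n=\sqrt\nu\tr K_Q(S-\Sigma)+o_p(1)$.

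Also $n(\tau-1)=\tr(S-\Sigma)$, and its covariance with the last expression is
$\nu^{-1/2}\tr K_Q\Sigma^2\to0$. Lyapunov's theorem gives the first claim. Finally,
$\tau=\sum_a(1+h_a)\chi_a/n$ with independent $\chi_a\sim\chi_N^2/N$. By the
weighted arithmetic--geometric mean inequality,
$\E\tau^{2(1-n)}\le\{1+O(1/N)\}^n$.
\end{proof}

\begin{lemma}
Let $p/N\to c$ and $\rho<\min(1,\sqrt c)$. Let $h,\tilde h\in\mathbb C^p$ each
satisfy $\max|h_a|\le\rho$, $\sum|h_a|^2\le C$ and $|s_1(h)|\le C$. Then,
uniformly,
\[
\E L_hL_{\tilde h}=\E_O\det\{I-\diag(h_a)\,O\diag(\tilde h_a)\,O'\}^{-\nu}
=\exp\Big\{\sum_{j\ge1}\frac{s_j(h)s_j(\tilde h)}{2jc^j}\Big\}+o(1).
\]
\end{lemma}
\begin{proof}
The first equality is a Gaussian integral, which converges because
$\operatorname{Re}(1+h_a)^{-1}>1/2$. We use the zonal expansion of
$\det(I-X)^{-\nu}$ and the product formula for zonal polynomials (Muirhead, 1982,
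Ch.~7). They turn the middle term into
$\sum_\kappa w_\kappa e_\kappa(h)e_\kappa(\tilde h)$. Here $\kappa$ runs over
partitions with at most $p$ rows, and
\[
w_\kappa=\prod_{(i,j)\in\kappa}\frac{N+2(j-1)-(i-1)}{p+2(j-1)-(i-1)} .
\]
The $e_\kappa$ are real multiples of zonal polynomials, normalized by Cauchy's
identity (Macdonald, 1995, Ch.~VII):
\[
\sum_\kappa t^{|\kappa|}e_\kappa(h)e_\kappa(\tilde h)
=\exp\sum_j\frac{t^js_j(h)s_j(\tilde h)}{2j}.
\]
For fixed $\kappa$ we have $w_\kappa\to c^{-|\kappa|}$, so it suffices to bound
the tail of the series.

Choose a fixed $l$ such that all but the $l$ largest $|h_a|$ are at most $\rho/2$,
and likewise for $\tilde h$. Put $\kappa^-=\sum_{i>l}\kappa_i$. If $N\le p$, then
$0\le w_\kappa\le1$. If $N>p$, a column of length $u$ contributes at most
\[
(N/p)^u\prod_{i<u}\frac p{p-i}\le(N/p)^ue^{u^2/p}\le(Ne^{l/p}/p)^ue^{(u-l)_+}.
\]
In both cases $w_\kappa\le t_n^{|\kappa|}e^{\kappa^-}$ with $t_n\to\max(1,1/c)$.
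Fix $t$ larger than this limit with $t\rho^2<1$.

Let $h(z)$ be $h$ with all but its $l$ largest entries multiplied by $z$. Zonal
polynomials are triangular with respect to monomials in the dominance order, so
$e_\kappa(h(z))$ vanishes to order at least $\kappa^-$ at $z=0$. By Parseval's
identity, $4^{\kappa^-}|e_\kappa(h)|^2$ is at most $4/3$ times the mean of
$|e_\kappa(h(z))|^2$ over $|z|=2$. Therefore
\[
\sum_\kappa t^{|\kappa|}4^{\kappa^-}|e_\kappa(h)|^2
\le\frac43\max_{|z|=2}\exp\sum_j\frac{t^j|s_j(h(z))|^2}{2j}\le C .
\]
By Cauchy--Schwarz, the terms with $|\kappa|>u$ contribute at most $C(t_n/t)^u$.
\end{proof}

\begin{lemma}
Put $\vartheta_j(b)=b^j/\sqrt{2jc^j}$ and let $p=n+O(1)$.
\begin{enumerate}
\item[(a)] Let $G\sim\mu[I_p]$, and let $Y$ be an independent real symmetric
matrix of fixed size whose eigenvalues converge in probability to constants
$1+b_a$. Then $Z_j(G+UYU')-Z_j(G)\to\sum_a\vartheta_j(b_a)$ in probability.
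\item[(b)] Let $h\in\mathbb C^p$ satisfy $\sum|h_a|^2\le C$ and
$s_j(h)/\sqrt{2jc^j}\to\vartheta_j$ for all $j$. Suppose that
$|h_a|\le\rho<\min(1,\sqrt c)$, apart from a fixed number of entries that have
limits in $(0,\sqrt c)$ and imaginary parts $O(n^{-1/2})$. Then
$L_h\simeq\cE(\vartheta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{One spike.} Theorem 7 of Onatski, Moreira and Hallin (2013) states that,
uniformly over real $0<b\le\bar b<\sqrt c$,
\[
L_{(b,0,\dots,0)}=(1-b^2/c_p)^{1/2}\exp\Big[-\tfrac12\Big\{\tr f(S)
-p\!\int f\,dF_{c_p}\Big\}\Big]+o_p(1).
\]
Here $c_p=p/N$ and $f(x)=\log(1+c_p+b+c_p/b-x)$, so that
$f_j=-(b/\sqrt{c_p})^j/j$. The limit is $\cE(\vartheta(b))$. It has mean one, so
$L_{(b_n,0,\dots,0)}\simeq\cE(\vartheta(b))$ whenever the real sequence $b_n$
tends to $b\in(0,\sqrt c)$.

The $L^1$-valued function
$z\mapsto L_{(b_n+z/\sqrt n,0,\dots,0)}-L_{(b_n,0,\dots,0)}$ is analytic. It is
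locally bounded by (W1) and (W2), and it tends to zero for real $z$. By Vitali's
theorem it tends to zero locally uniformly. This covers one complex spike.

\emph{Part (a).} Expand the powers of $G+UYU'$. Each $U'G^iU$ converges to a
multiple of the identity, and the change in the centring converges to a constant
proportional to the size of $Y$. So the difference tends to $\sum_aq_j(b_a)$ for
some polynomial $q_j$. Le Cam's third lemma, applied to one spike, gives
$q_j=\vartheta_j$ on $(0,\sqrt c)$, and hence everywhere.

\emph{Adding a spike.} Suppose $L_h\simeq\cE(\vartheta)$, and append an
exceptional entry $b_n\to b$. By (W2) this convolves with a measure of bounded
norm. We may thus replace $L_h$ by $\varphi(Z(G))$ at an arbitrarily small cost.
By (a), applied under the modulus of that measure, the new density is
$\varphi(Z-\vartheta(b))L_{(b_n,0,\dots,0)}+o(1)$ in $L^1$. Translating $\xi$ by
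$-\vartheta(b)$ in $\cE(\vartheta)$ and multiplying by $\cE(\vartheta(b))$ gives
$\cE(\vartheta+\vartheta(b))$. Hence $L_{(h,b_n)}\simeq\cE(\vartheta+\vartheta(b))$.

\emph{No exceptional entries.} By the previous step, (b) holds for vectors with
finitely many nonzero entries $b_a\in(0,\rho)$. Their limits span a dense subspace
of $L^2(\xi)$. To see this, let $f$ be orthogonal to all of them. The entire
function $\vartheta\mapsto\E\bar f\cE(\vartheta)$ then vanishes at
$\sum_a\vartheta(b_a)$ for all complex $|b_a|<\sqrt c$. These sums are dense in
$\ell^2$, because many copies of small multiples of the $j$th roots of unity
approximate any multiple of $\be_j$. So $f=0$.

By Lemma 2, the $L^2$ distance between $L_h$ and any fixed linear combination of
these special densities converges to the distance between the corresponding
$\cE$'s. Hence $L_h\simeq\cE(\vartheta)$. The exceptional entries are now added
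one at a time.
\end{proof}

\noindent\textbf{Conditioning on the sample variances.}
Put $\Theta=\Sigma^{-1}-I$. For a constant $K_1$ let
\[
\cD=\{D_0:\ \|D_0-I\|\le n^{-1/3},\ n\|H(D_0-I)\|_F^2\le K_1\}.
\]
The probability that $D_0\notin\cD$ is at most $C/K_1+o(1)$. For $D_0\in\cD$
define
\[
\Sigma_*=(I+D_0^{1/2}\Theta D_0^{1/2})^{-1},\qquad
\beta=(\det\Sigma_*/\det\Sigma)^\nu=\det\{I-H(D_0-I)\}^{-\nu}.
\]
Since $H$ has zero diagonal, $\tr H(D_0-I)=0$ and
$\sum|\Theta_{ii}|=\tr H\Sigma^{-1}H\le C$. It follows that
\begin{equation}\label{eq:star}
\beta\le C,\qquad\|\Sigma_*^{-1}-\Sigma^{-1}\|_F\le Cn^{-1/2},\qquad
\tr\Sigma_*-n\to0 .
\end{equation}
Here and in Lemmas 4--7, constants may depend on $K_1$, and all statements are
uniform in $D_0\in\cD$.

Let $\cH$ be the space of real matrices $A=\diag(a_i)$ with trace zero, equipped
with Lebesgue measure. Put
\[
\Omega=\Sigma_*^{-1}-iA,\qquad\phi(A)=\det(I-i\Sigma_*A)^{-\nu},\qquad
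F_A=\phi(A)\,\mu[\Omega].
\]
Thus $F_A(f)=\E_{\Sigma_*}f(S)e^{i\nu\tr AS}$ for functions $f$ of the spectrum,
and $|\phi(A)|\le\|F_A\|$.

\begin{lemma}
There are constants $\cc\le C(\nu/2\pi)^{(n-1)/2}$ such that, for bounded
continuous $f$,
\[
\E_\Sigma\{\tau^{1-n}f(M)1_\cD\}
=\E_I\Big[1_\cD\,\beta\,\cc\int_\cH\E_{\Sigma_*}\{f(S)e^{i\nu\tr AS}\}\,dA\Big],
\]
provided that the inner integral converges absolutely. On the right, $\E_I$
averages over $D_0$.
\end{lemma}
\begin{proof}
Under $\Sigma=I$ the variables $\tau$, $D_0$ and $R$ are independent, and the
$S_{ii}$ are i.i.d.\ with density $p(x)=\nu^\nu x^{\nu-1}e^{-\nu x}/\Gamma(\nu)$.
The likelihood ratio of $\Sigma$ against $I$ equals $\beta g_*(M)$, where $g_*(S)$
is the likelihood ratio of $\Sigma_*$ against $I$.

Fix $\Sigma_*$ and weight the null law by $(fg_*)(S)$. Then $D-\tau I$ has a
continuous density on $\cH$, by dominated convergence. Its value at zero is
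\[
\sqrt n\int p(x)^n\,\E_I(fg_*)(xR)\,dx
=\frac{\sqrt n\,\Gamma(n\nu)}{\Gamma(\nu)^nn^{n\nu}}\,\E_I\{\tau^{1-n}(fg_*)(M)\}.
\]
By Fourier inversion, this value also equals $(\nu/2\pi)^{n-1}$ times the inner
integral. Stirling's formula gives $\cc\sim e^{c/6}(\nu/2\pi)^{(n-1)/2}$.
\end{proof}

\begin{lemma}
For a sufficiently large constant $K$,
$\cc\int_{\|A\|_F>K}\|F_A\|\,dA\le e^{-n}$.
\end{lemma}
\begin{proof}
For any real symmetric $A$ with eigenvalues $a_1\ge\dots\ge a_n$, put
$\psi(A)=\min_t\sum_i\log\{1+(a_i-t)^2\}$. Let $f$ be a function of the spectrum
with $|f|\le1$.

\emph{Step 1: identity covariance.} Average over rotations of $S$ and apply
Cauchy--Schwarz. This gives
\[
|\E_If(S)e^{i\nu\tr AS}|^2\le\E_O\det(I+\Delta^2)^{-\nu/2},\qquad\Delta=OAO'-A .
\]
Let $u_i$ be the eigenvectors of $A$, let $l=\lfloor n/6\rfloor$, and put
\[
\delta_j=\frac{a_j-a_{n+1-j}}2,\qquad
p_j=\frac{O(u_j+u_{n+1-j})}{\sqrt2},\qquad
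q_j=\frac{O(u_j-u_{n+1-j})}{\sqrt2}.
\]
Let $\mathcal S_j$ be spanned by $p_i$ and $Ap_i$ for $i\le l$, and by $q_i$ for
$i<j$. It contains $\Delta p_j-\delta_jq_j$, and $\Delta p_i$ for $i<j$.
Compressing $I+\Delta^2$ to the span of the $p_j$ and using Gram--Schmidt, we get
\[
\det(I+\Delta^2)\ge\prod_{j\le l}(1+\delta_j^2\eta_j),\qquad
\eta_j=\operatorname{dist}(q_j,\mathcal S_j)^2 .
\]
Given $p_1,\dots,p_l,q_1,\dots,q_{j-1}$, the vector $q_j$ is uniform on the unit
sphere of a space containing $\mathcal S_j^\perp$, and
$\dim\mathcal S_j^\perp\ge n/2$. So $\eta_j$ is conditionally a beta variable,
with $\E\eta_j^{-s}\le4^s$ for $s=\lfloor\min(\nu/2,n/8)\rfloor$. The reverse
Minkowski inequality gives $\E(1+\delta_j^2\eta_j)^{-s}\le(1+\delta_j^2/4)^{-s}$.
Taking $t$ to be a median and using that $\delta_j$ decreases, we find
$\psi(A)\le C\sum_{j\le l}\log(1+\delta_j^2/4)$. Therefore
\begin{equation}\label{eq:null}
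|\E_If(S)e^{i\nu\tr AS}|\le e^{-\gamma n\psi(A)} .
\end{equation}

\emph{Step 2: covariance $\Sigma_*$.} Let $\Theta_*=\Sigma_*^{-1}-I$. Its trace
and Frobenius norm are bounded. For a small $\epsilon>0$, the function
\[
u(z)=\E_If(S)\exp\{-\nu\tr(z\Theta_*-iA)S\}
\]
is analytic on the strip $0\le\operatorname{Re}z\le1+\epsilon$. There it satisfies
$|u(z)|\le\det(I+\operatorname{Re}z\,\Theta_*)^{-\nu}\le e^{Cn}$.

For real $|y|\le1$, the Hoffman--Wielandt inequality and the bound
$1+(x+x')^2\le(1+x^2)^2(1+2x'^2)$ give $\psi(A)\le2\psi(A-y\Theta_*)+C$. Hence
\eqref{eq:null} yields $|u(iy)|\le e^{Cn-\gamma n\psi(A)}$. The segment $[-i,i]$
has a fixed positive harmonic measure at $z=1$. By the two-constants theorem,
$u(1)$ satisfies a bound of the same form. Since
$F_A(f)=\det\Sigma_*^{-\nu}u(1)$, we obtain $\|F_A\|\le e^{Cn-\gamma n\psi(A)}$.

\emph{Step 3: integration.} Integrating over $t$ within $1/n$ of the minimizer
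shows that
$e^{-\gamma n\psi(A)/2}\le Cn\int\prod_i\{1+(a_i-t)^2\}^{-\gamma n/4}dt$.
Consequently $\cc\int_\cH e^{-\gamma n\psi(A)/2}dA\le e^{Cn}$. On $\cH$ we also
have $\psi(A)\ge\log(1+\|A\|_F^2)$, and the lemma follows.
\end{proof}

Fix $\rho<\min(1,\sqrt c)$, different from every $b_a$, with
$\liminf h_n>-\rho$. Let $q\ge r$ be the number of $b_a$ that exceed $\rho$. Let
$P$ and $P_*$ project on the top $q$ eigenvectors of $\Sigma$ and $\Sigma_*$. We
have $\Sigma\succeq(1+\rho)P$, and $\Sigma$ has unit diagonal. Together with
\eqref{eq:star}, this gives
\begin{equation}\label{eq:lev}
\max_iP_{ii}\le1-\gamma,\qquad\max_i(P_*)_{ii}\le1-\gamma .
\end{equation}

\begin{lemma}
For fixed $K,\delta>0$,
$\cc\int_{\|A\|_F\le K,\ \|A\|>\delta}\|F_A\|\,dA\le e^{-\gamma n}$.
\end{lemma}
\begin{proof}
Put $\Sigma_1=I+(\Sigma_*-I)P_*$ and $H_0=\Sigma_*-\Sigma_1$. In this proof $O$ is
uniform on the rotations that fix the range of $P_*$ pointwise. These preserve the
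Wishart law with covariance $\Sigma_1$. Take that law as reference, average the
density of $S$ over $O$, and apply Cauchy--Schwarz. A Gaussian integral gives
\begin{equation}\label{eq:sub}
\|F_A\|^2\le\E_O\Big[\det(I-H_0OH_0O')^{-\nu}
\det\{I+(X^{-1/2}\Delta X^{-1/2})^2\}^{-\nu/2}\Big],
\end{equation}
where $\Delta=A-OAO'$ and $X=\Sigma_*^{-1}+O\Sigma_*^{-1}O'-\Sigma_1^{-1}$. Since
$\|H_0\|\le\rho<1$, we have $\gamma I\preceq X\preceq CI$ and $\|X-I\|_F\le C$.

Let $\eta=n^{-1/4}$. Write $A=A_L+A_S$, where $A_L$ keeps the entries with
$|a_i|>\eta$, and put $\Delta_L=A_L-OA_LO'$. Then $\|\Delta-\Delta_L\|\le2\eta$.
With $\tilde\Delta=X^{-1/2}\Delta X^{-1/2}$ and $\varphi(x)=x^2-\log(1+x^2)$,
\[
\|\Delta\|_F^2-\log\det(I+\tilde\Delta^2)
=(\|\Delta\|_F^2-\|\tilde\Delta\|_F^2)+\tr\varphi(\tilde\Delta).
\]
This expression changes by $O(\eta)$ when $\Delta$ is replaced by $\Delta_L$. For
the bracket, expand in $X^{-1}-I$; each term of the change contains
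$\Delta-\Delta_L$ and two factors of bounded Frobenius norm. For the last term,
use Weyl's inequality and $|\varphi(x)-\varphi(y)|\le C|x-y|(x^2+y^2)$. As
$\Delta_L$ is bounded, it follows that
\[
\log\det(I+\tilde\Delta^2)\ge\gamma\|\Delta_L\|_F^2+2\|A_S\|_F^2-2\zeta-C\eta,
\qquad\zeta=\tr AOAO'-\tr A_LOA_LO' .
\]

For symmetric $A_1$,
\[
\E_O\tr A_1OA_1O'=\|P_*A_1P_*\|_F^2+\{\tr(I-P_*)A_1\}^2/(n-q).
\]
Moreover $\tr A=0$, and the absolute values of the entries of $A_L$ sum to at most
$K^2/\eta$. Hence $\E_O\zeta=o(1)$ and, by \eqref{eq:lev},
\[
\E_O\|\Delta_L\|_F^2\ge2\sum_{|a_i|>\eta}a_i^2\{1-(P_*)_{ii}\}-o(1)
\ge\gamma\delta^2 .
\]
In the Frobenius metric, $\zeta$ is $C\eta$-Lipschitz in $O$ and
$\|\Delta_L\|_F^2$ is $C$-Lipschitz. A $1$-Lipschitz function on $SO(p)$ is
sub-Gaussian with variance proxy $C/p$ (Meckes, 2019, Ch.~5). So for each fixed
$t>0$ we have $\E_Oe^{t\nu\zeta}=e^{o(n)}$ and
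$\E_Oe^{-t\nu\|\Delta_L\|_F^2}\le e^{-\gamma n}$.

The first factor in \eqref{eq:sub} is bounded in $L^{1+\epsilon}$ for small
$\epsilon$. This is Lemma 2 in dimension $n-q$, with
$\lceil(1+\epsilon)N\rceil$ in place of $N$. H\"older's inequality now gives
\[
\|F_A\|\le\exp(-\nu\|A_S\|_F^2/2-\gamma n).
\]
The set of large coordinates is nonempty and has at most $K^2\sqrt n$ elements, so
there are $e^{o(n)}$ choices for it. For each choice, parametrize $\cH$ by
omitting one large coordinate. The integral of $\exp(-\nu\|A_S\|_F^2/2)$ is then
at most $e^{o(n)}(2\pi/\nu)^{(n-1)/2}$, which proves the lemma.
\end{proof}

Let $\mathcal A=\{A\in\cH:\|A\|_F\le K,\ \|A\|\le\delta\}$ and
$\Omega_E=(E'\Omega^{-1}E)^{-1}$. Let $\Lambda_n^*$ be a probability measure whose
density with respect to $\mu[I_{n-r}]$ is
$\simeq\cE(\theta^w-\sqrt{2c}\,\be_1-\be_2)$.

\begin{lemma}
For sufficiently small $\delta$,
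\[
\cc\int_{\mathcal A}\big\|F_A-\phi(A)\,\Lambda_n^**\mu[\Omega_E]\big\|\,dA\to0 .
\]
Moreover, $\cc\int_{\mathcal A}|\phi(A)|\,\|\cW[\Omega_E]\|\,dA\le C$. The part of
this integral where $\nu\|AP\|_F^2>K_2$ tends to zero as $n$ and then $K_2$ tend
to infinity.
\end{lemma}
\begin{proof}
\emph{Step 1: splitting the eigenvalues.} Divide the eigenvalues of $\Sigma$ into
the groups $a\le r$, $r<a\le q$ and $a>q$. These are separated by fixed gaps. Put
$J=\Omega-\Sigma^{-1}$. For small $\delta$, the eigenvalues of $\Omega$ split
accordingly, by the Bauer--Fike theorem and continuity. We have the identity
\begin{equation}\label{eq:res}
\Omega^{-1}=\Sigma_*+i\Sigma_*A\Sigma_*-\Sigma_*A\Omega^{-1}A\Sigma_* .
\end{equation}
It shows that $\Omega^{-1}-I$ has bounded trace and Frobenius norm. By Schur's
inequality, the third group of its eigenvalues satisfies the hypotheses of
Lemma 2. That group therefore contributes a convolution factor of bounded norm to
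$\mu[\Omega]$.

For the groups $g=1,2$, let $E_g$ hold the eigenvectors of $\Sigma$, so that
$E_1=E$, and put $B_g=E_g'\Sigma E_g$. Let $\Pi$ be the corresponding Riesz
projection of $\Omega$, and write $\Pi E_g=E_g+V_g$. The resolvent identity gives
$\|V_g\|_F\le C\|JE_g\|_F$. Since $\Pi'=\Pi=\Pi^2$, we have $E_g'V_g=-V_g'V_g$.
The restriction of $\Omega$ to the range of $\Pi$, in the basis
$\Pi E_g(E_g'\Pi E_g)^{-1/2}$, is therefore a complex symmetric matrix
\begin{equation}\label{eq:block}
\Omega_g=B_g^{-1}+E_g'JE_g+O(\|JE_g\|_F^2).
\end{equation}
The Schur complement formula shows that $\Omega_E$ has the same expansion as
$\Omega_1$.

\emph{Step 2: domination.} Put $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$. By
\eqref{eq:star}, $\|JE_g\|_F^2\le C_0\delta\|AE_g\|_F+C/n$, where $C_0$ denotes
constants that do not depend on $\delta$. Then (W1) and \eqref{eq:block} give
\[
\|\cW[\Omega_g]\|\le C\exp\{\tfrac\nu2(1+C_0\delta)\|\tilde AE_g\|_F^2\},
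\]
and likewise for $\Omega_E$. Let $\pi_n$ be the Gaussian law on $\cH$ with density
proportional to $\exp\{-\frac\nu2\tr(\Sigma_*A)^2\}$. The matrix of this quadratic
form is the Hadamard square $\Sigma_*\circ\Sigma_*$. Its eigenvalues are bounded
above and away from zero, and $\Sigma_*\circ\Sigma_*-I$ has bounded trace and
Frobenius norm. So the normalizing integral is $O((2\pi/\nu)^{(n-1)/2})$. Also
\[
|\phi(A)|\le\exp\Big\{-\frac\nu2\tr(\Sigma_*A)^2+C_0\nu\sum a_i^4\Big\}.
\]
Hence both integrands in the lemma, multiplied by $\cc\,dA$, are at most
$C\,\Upsilon\,d\pi_n$, where
\[
\Upsilon=1_{\mathcal A}\exp\Big\{\frac\nu2(1+C_0\delta)\|\tilde AP\|_F^2
+C_0\nu\sum a_i^4\Big\}.
\]

We claim that $\Upsilon$ is bounded in $L^{1+\epsilon}(\pi_n)$. By \eqref{eq:lev},
\[
\|\tilde A(I-P)\|_F^2\ge\gamma\sum a_i^2(1-P_{ii})\ge\gamma'\|\tilde A\|_F^2
\]
for some $\gamma'>0$. Under $\pi_n$, the variable $\nu\|\tilde AP\|_F^2$ is thus a
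weighted sum of independent $\chi_1^2$ variables, with weights at most
$1-\gamma'/2$ and total weight $O(q)$. It has a bounded exponential moment of some
order larger than $1/2$ that does not depend on $\delta$.

For the quartic term, extend $x^4$ beyond $|x|=\delta$ by $2\delta^2x^2-\delta^4$.
The resulting exponential is convex in $A$. Its expectation is therefore at most
its value for i.i.d.\ $N(0,C_0/\nu)$ coordinates. For any prescribed power this
value is $\{1+O(1/\nu)\}^n$, once $\delta$ is small. H\"older's inequality proves
the claim, and with it the last two assertions of the lemma.

\emph{Step 3: convergence.} Under $\pi_n$, we have $\|A\|\to0$ and
$\|A\|_F^2\to2c$ in probability, and $\nu\|AP\|_F^2$ is tight. By Step 2, it
suffices to show that $\|\mu[\Omega]-\Lambda_n^**\mu[\Omega_E]\|\to0$ along
deterministic sequences with these three properties.

Along such sequences, \eqref{eq:star} and \eqref{eq:res} give
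$\|\Omega^{-1}-I-H-iA\|_F\to0$ and $\tr(\Omega^{-1}-I)\to-2c$. Consequently
\[
\tr(\Omega^{-1}-I)^j=\tr H^j-2c\cdot1(j\le2)+o(1),\qquad j\ge1 .
\]
By \eqref{eq:block}, $\|\operatorname{Im}\Omega_2\|=O(n^{-1/2})$, and this also
bounds the imaginary parts of the eigenvalues of $\Omega_2$. Lemma 3(b) now shows
that the second and third groups together contribute $\Lambda_n^*+o(1)$ in norm.
Finally, $\Omega_1$ and $\Omega_E$ are both $B^{-1}+O(n^{-1/2})$ and differ by
$O(n^{-1})$. By (W3), $\|\mu[\Omega_1]-\mu[\Omega_E]\|\to0$.
\end{proof}

\noindent\textbf{Proof of Proposition 1}
\begin{proof}
Define a complex measure on symmetric $r\times r$ matrices by
\[
\cV_n=\E_I\Big[1_\cD\,\beta\,\cc\int_{\mathcal A}\phi(A)\,\cW[\Omega_E]\,dA\Big].
\]
By Lemmas 4--7, the spectral law of $M$ weighted by $\tau^{1-n}1_\cD$ equals
$\Lambda_n^**\Rot\cV_n+o(1)$ in norm.

Regard $\cV_n$ as a measure in the variable $\omega=\sqrt\nu(Y-B)$. By Lemma 7,
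\eqref{eq:block} and (W3), the sequence $\cV_n$ is relatively compact in norm, and
its limit points are absolutely continuous. To identify them, take
$f(S)=\exp\{i\sqrt\nu\tr Q(E'SE-B)\}$ with $Q$ real symmetric. Under
$\cW[\Omega]$, the matrix $E'SE$ has law $\cW[\Omega_E]$. Therefore
\[
\E_{\Sigma_*}f(S)e^{i\nu\tr AS}=\phi(A)\int e^{i\tr Q\omega}\,d\cW[\Omega_E].
\]
Since $\|\Omega^{-1}\|\le C$, the modulus of this expression is
\[
|\phi(A)|\,|\det(I-i\nu^{-1/2}E'\Omega^{-1}EQ)|^{-\nu}\le e^{C\sqrt n}\|F_A\|
\]
for all $A$. Lemmas 5 and 6 show that the region outside $\mathcal A$ is
negligible, and Lemma 4 gives
\[
\int e^{i\tr Q\omega}\,d\cV_n=\E_\Sigma\{\tau^{1-n}f(M)1_\cD\}+o(1).
\]
So every limit point of $\cV_n$ is a weak limit point of the law of $\omega_n$
weighted by $\tau^{1-n}1_\cD$. By Lemma 1, without the factor $1_\cD$ this
weighted law converges weakly to $e^c\cN_\Sigma$. Removing that factor changes it
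by at most $CK_1^{-1/2}+o(1)$ in norm, where $C$ does not depend on $K_1$. Letting
$K_1\to\infty$, we conclude that $\cN_\Sigma$ is absolutely continuous and that
\begin{equation}\label{eq:weighted}
\|\tau^{1-n}\cL(M)-e^c\Lambda_n^**\Rot\cN_n\|\to0 .
\end{equation}

It remains to remove the weight. Let $G\sim\Lambda_n^*$ denote the first summand
in the second measure. Under that measure,
\[
n(\tau-1)=\sqrt{2c}\,Z_1(G)+\sum_{a\le r}b_a+o_p(1)
=\sqrt{2c}\,\{Z_1(G)-\theta_1^w\}+o_p(1).
\]
A direct calculation gives
\[
e^{c+\sqrt{2c}(\xi_1-\theta_1^w)}\,\cE(\theta^w-\sqrt{2c}\,\be_1-\be_2)
=\cE(\theta^w-\be_2).
\]
Multiply \eqref{eq:weighted} by $\tau^{n-1}$ and by a continuous, compactly
supported cutoff in $n(\tau-1)$. This variable is tight under both $\cL(M)$ and
$\Lambda_n*\Rot\cN_n$. Letting the cutoff increase to one proves the proposition.
\end{proof}

\noindent\textbf{Proof of Theorem 1}
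\begin{proof}
The spectrum of $R$ is that of $M$ divided by $\tr M/n$. The matrix $B$ and the
measure $\Lambda_n$ depend only on the eigenvalues of $\Sigma$. By Proposition 1,
$P_\Sigma$ and $P_{\tilde\Sigma}$ are therefore, up to $o(1)$ in norm, the images
of $\cN_\Sigma$ and $\cN_{\tilde\Sigma}$ under one and the same Markov kernel.
These two fixed Gaussian laws are nondegenerate, hence equivalent. This proves (a)
and (b).

For (c), the kernel uses $Y=B+\omega/\sqrt\nu$ only through its eigenvalues. When
the $b_a$ are distinct, the map from $\omega$ to $\sqrt\nu$ times the centred
eigenvalues converges locally in $C^1$ to $(\omega_{aa})_a$. So the law of these
rescaled eigenvalues converges in norm to that of $(\omega_{aa})_a$. This proves
sufficiency.

For necessity we use the standard equation for outliers (Benaych-Georges, Guionnet
and Ma\"ida, 2011). Take $Y$ diagonal and $G\sim\Lambda_n$. The eigenvalues of
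$G+UYU'$ above $\|G\|$ solve
\[
\det\{Y^{-1}-U'(x-G)^{-1}U\}=0 .
\]
Since $\Lambda_n$ is contiguous to $\mu[I_{n-r}]$, we have
$U'(x-G)^{-1}U=s_n(x)I+O_p(n^{-1/2})$ locally uniformly to the right of the bulk.
Here $s_n$ is deterministic and satisfies
$s_n\{\sigma+c_N\sigma/(\sigma-1)\}=1/\sigma$. Linearizing at $\sigma=1+h_a$, the
$a$th outlier equals a deterministic centre plus
\[
\nu^{-1/2}\{(1-c/b_a^2)\,\omega_{aa}+\zeta_a+o_p(1)\}.
\]
The vector $\zeta$ is tight and is a function of $(G,U)$. It is thus independent
of $\omega$ and has the same law for both populations. Division by
$\tau=1+O_p(1/n)$ has no effect on this scale. Pass to a subsequence along which
$\zeta$ converges in law. Its limiting characteristic function is nonzero near the
origin. If $\|P_\Sigma-P_{\tilde\Sigma}\|\to0$, the two characteristic functions
of $(\omega_{aa})_a$ must therefore agree near the origin, and so the covariance
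matrices are equal.
\end{proof}

\noindent\textbf{Proofs of Theorem 2 and Corollary 1}
\begin{proof}
The measure $x\,dF_c(x)$ is the semicircle law on the bulk, and $g_j'$ is a
multiple of the Chebyshev polynomial of the second kind of degree $j-1$. Hence
$\int xg_j'\,dF_c\to0$ for $j\ge2$. Rescaling a matrix by $1+O_p(1/n)$ therefore
changes $Z_j$ by $o_p(1)$ when its spectral moments converge to those of $F_c$.
Proposition 1 and Lemma 3(a) now give (a).

Suppose $r=0$. Then $\theta^w=\theta$ and $\theta_1=0$. The limit
$\cE(\theta-\be_2)$ does not involve $\xi_1$, so its approximants $\varphi(Z)$ can
be taken to be functions of the spectrum of $S/\tau$. Thus, up to $o(1)$ in norm,
$P_\Sigma$ and $P_I$ have densities with respect to the null spectral law of
$S/\tau$ that are $\simeq\cE(\theta-\be_2)$ and $\simeq\cE(-\be_2)$. Their ratio
tends to
\[
\exp\sum_{j\ge2}\big[\theta_j\{\xi_j+1(j=2)\}-\theta_j^2/2\big],
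\]
jointly with $W_j\to\xi_j+1(j=2)$. Changing the measure to $P_I$ gives the limit
in (b). The formula for $\|\theta\|^2$ follows by expanding the logarithm and
using $\tr H=0$.

If $r\ge1$, then $\lim\tr H^j\ge c^{j/2}-C\rho^{j-2}$, so $\|\theta\|=\infty$. The
upper bound in (c) follows from (b) and the Neyman--Pearson lemma. It is attained
by (a) and a diagonal argument.

For the corollary, the $d_{mj}$ are the Fourier coefficients of
$|1+\sqrt c\,e^{it}|^{2m}$. Up to a constant, $\tr\hat R^m$ is therefore
$\sum_{j=2}^m\sqrt{2j}\,\{d_{mj}+o(1)\}W_j$, and (a) gives the power. After
normalization, $|1+\sqrt c\,e^{it}|^{2m}$ concentrates at $t=0$ as $m\to\infty$.
So $d_{mj}/d_{m0}\le1$, and this ratio tends to one for each $j$. If
$b_1<\sqrt c$, the $\theta_j$ decay geometrically. After division by $d_{m0}$, the
numerator of $\mathrm{eff}_m$ then stays bounded while the denominator diverges.
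If $\|H\|\to0$, then $\theta_j=0$ for $j\ge3$, and the last claim follows from
$d_{m3}>0$ for $m\ge3$.
\end{proof}

\section*{References}
{\small\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics
of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the
largest eigenvalue for nonnull complex sample covariance matrices.
\emph{Ann. Probab.} 33.
\item Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian
approximations for the number of integer points and volumes of polytopes.
\emph{Adv. Appl. Math.} 45.
\item Benaych-Georges, F., Guionnet, A. and Ma\"ida, M. (2011). Fluctuations of
the extreme eigenvalues of finite rank deformations of random matrices.
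\emph{Electron. J. Probab.} 16.
\item Breusch, T. S. and Pagan, A. R. (1980). The Lagrange multiplier test and its
applications to model specification in econometrics. \emph{Rev. Econ. Stud.} 47.
\item Dobriban, E. (2017). Sharp detection in PCA under correlations: all
eigenvalues matter. \emph{Ann. Statist.} 45.
\item Feng, L., Jiang, T., Liu, B. and Xiong, W. (2022). Max-sum tests for
cross-sectional independence of high-dimensional panel data.
\emph{Ann. Statist.} 50.
\item Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation
matrices: the central limit theorem and its applications.
\emph{J. R. Stat. Soc. B} 79.
\item Girshick, M. A. (1939). On the sampling theory of roots of determinantal
equations. \emph{Ann. Math. Statist.} 10.
\item Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and
rigidity of Frobenius tests for dense high-dimensional covariance alternatives.
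arXiv:2609.27200.
\item Huang, Z., Li, Z. and Yao, J. (2023). Unified and robust Lagrange multiplier
type tests for cross-sectional independence in large panel data models.
arXiv:2302.14387.
\item Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked
models. \emph{Ann. Statist.} 48.
\item Leung, D. and Shao, Q.-M. (2019). Asymptotic power of Rao's score test for
independence in high dimensions. \emph{Bernoulli} 25.
\item Li, Z. and Yao, J. (2021). Extension of the Lagrange multiplier test for
error cross-section independence to large panels with non normal errors.
arXiv:2103.06075.
\item Macdonald, I. G. (1995). \emph{Symmetric Functions and Hall Polynomials},
2nd ed. Oxford University Press.
\item Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical
Compact Groups}. Cambridge University Press.
\item Morales-Jimenez, D., Johnstone, I. M., McKay, M. R. and Yang, J. (2021).
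Asymptotics of eigenstructure of sample correlation matrices for high-dimensional
spiked models. \emph{Statist. Sinica} 31.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}.
Wiley.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of
sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high
dimension: the multispiked case. \emph{Ann. Statist.} 42.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2016). Optimality
and sub-optimality of PCA for spiked random matrices and synchronization.
arXiv:1609.05573.
\item Schott, J. R. (2005). Testing for complete independence in high dimensions.
\emph{Biometrika} 92.
\item Yin, Y., Zheng, S. and Zou, T. (2023). Central limit theorem of linear
spectral statistics of high-dimensional sample correlation matrices.
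\emph{Bernoulli} 29.
\end{list}}
\end{document}
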